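# Non-Convergence of Majorization for Rank Reduction of Correlation Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The majorization algorithm of Pietersz & Groenen (2004) for finding a nearest low-rank correlation matrix was stated to be globally convergent. We show that this is true for matrices of order $n\le3$ and false for every $n\ge4$. Take equal weights, a rank $2\le d\le n$, and all correlations equal to a number $r<1$ close enough to one; for $n=4$, any $r\in[0.784,1)$ will do. From a specially chosen starting point, the fitted matrices then converge to a point that is not stationary. With weights, the failure also occurs from the algorithm's own starting point, and it cannot be predicted. For every $d\ge2$ there are a fixed order, a fixed matrix of zero–one weights and a fixed tolerance for which termination is undecidable. Hence the number of iterations on terminating inputs has no computable bound. These results assume exact arithmetic. Enlarging the eigenvalue used in the update restores the guarantee that the gradient tends to zero.

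**Key words:** rank, correlation matrix, majorization, global convergence, undecidability

**JEL Classification:** C61, G13

## 1 Introduction

This paper asks what can be guaranteed about the row-wise majorization algorithm for rank reduction. The problem comes from derivatives pricing. A model of $n$ interest rates is usually simulated with a small number $d\ge2$ of Brownian factors, so its correlation matrix $\mathbf R$ must be replaced by one of rank at most $d$. Given symmetric nonnegative weights $w_{ij}$, not all zero, one seeks an $n\times d$ matrix $\mathbf X$ with unit rows $\mathbf x_i$ that minimizes

$$f(\mathbf X)=\frac1c\sum_{i<j}w_{ij}\big(r_{ij}-\langle\mathbf x_i,\mathbf x_j\rangle\big)^2,\qquad c=4\sum_{i<j}w_{ij}.\tag{1}$$

Pietersz & Groenen (2004) update the rows in turn. Each new row is obtained by normalizing a vector $\mathbf z$, and the first iterate is given by modified principal component analysis (PCA). Their Theorem 1 states that, from any starting point, the algorithm either stops or has only accumulation points with gradient below the tolerance. Its proof uses continuity of the update, which fails at $\mathbf z=\mathbf 0$.

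It is natural to try to close this gap, and then to strengthen the theorem by a bound on the number of iterations. We show that neither is possible for the algorithm as it stands.

(i) The convergence statement holds for $n\le3$ and fails for each $n\ge4$ (Theorem 1). The counterexamples have equal weights, a constant correlation close to one, and a specially chosen starting point of rank two. The objective decreases at every update, while the rows rotate forever.

(ii) With suitable weights, the algorithm started from modified PCA can simulate any counter machine (Theorem 2). All weights equal one, except for zeros on disjoint pairs. For a small fixed tolerance, termination is undecidable, and no computable function bounds the number of iterations on terminating inputs.

(iii) The gradient does tend to zero if the initial fit passes an explicit test, or if the eigenvalue in the update is enlarged (Proposition 1).

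Our main results are (i) and (ii). They concern exact arithmetic, and we do not claim that the examples survive perturbation or rounding.

We proceed as follows. First, we review related work. Second, we compute the effect of one row update. Third, we state the algorithm and prove the three results. Fourth, we work out the case $n=4$. We close with conclusions.

## 2 Literature Review

We discuss three lines of work.

First, there is the convergence theory of block methods. Powell (1973) showed that cyclic coordinate minimization can approach a cycle of non-stationary points. His mechanism, in which a block keeps making large steps that gain less and less, is also at work here. Bolte & Pauwels (2020) give smooth convex functions on which the iterates do not converge. These authors design the function for the purpose, whereas our objective and majorizing function are prescribed. Positive results for block majorization exclude the mechanism by assumption. Razaviyayn, Hong & Luo (2013) require unique minimizers of the majorizing functions. Li, Balzano, Needell & Lyu (2023) obtain $\tilde O(\varepsilon^{-2})$ iterations on products of Stiefel manifolds under a quadratic majorization gap. Proposition 1 is an explicit version of this known type of argument.

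Second, Wang, Chang & Kolter (2017) study row-wise normalization for a linear function of $\mathbf X\mathbf X^T$, under the name 'mixing method'. They either assume that the normalized vectors stay away from zero, or introduce a step size. A planar form of their iteration is an intermediate step in our proof of Theorem 2.

Third, many dynamical systems are known to simulate machines; see, for example, Koiran, Cosnard & Garzon (1994). Welper (2020) simulates Turing machines by gradient descent on specially built losses. Boche, Pohl & Poor (2025) ask whether block methods can be stopped effectively at a prescribed error. Separating scales to make influence run one way in a symmetric network is an idea from the theory of Hopfield nets; see Orponen (1996). In our setting, a fixed number of unit vectors must store unbounded integers, while (1) decreases and the iterates remain far from stationary.

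We know of no earlier counterexample to the theorem of Pietersz & Groenen.

## 3 Majorization

In this section, we record what one row update achieves. Fix a row $i$ with current value $\mathbf y$, and put

$$\mathbf B=\sum_{j\ne i}w_{ij}\mathbf x_j\mathbf x_j^T,\qquad \mathbf a=\sum_{j\ne i}w_{ij}r_{ij}\mathbf x_j .$$

As a function of this row, $cf$ equals $\mathbf x^T\mathbf B\mathbf x-2\mathbf x^T\mathbf a$ plus a constant. Let $\lambda$ be the largest eigenvalue of $\mathbf B$, and let $\eta\ge0$. Define

$$\mathbf M=(\lambda+\eta)\mathbf I-\mathbf B,\qquad \mathbf z=\mathbf M\mathbf y+\mathbf a .\tag{2}$$

The new row is $\mathbf x=\mathbf z/\|\mathbf z\|$, or $\mathbf x=\mathbf y$ if $\mathbf z=\mathbf 0$. The update of Pietersz & Groenen has $\eta=0$, and we take $\eta=0$ everywhere except in Section 4.3.

By $\nabla f$ we mean the gradient on the product of spheres, measured in the Frobenius norm. Its $i$th row is

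$$\mathbf g_i=\frac2c\,\mathbf P_{\mathbf x_i}(\mathbf B\mathbf x_i-\mathbf a),\qquad \mathbf P_{\mathbf x}=\mathbf I-\mathbf x\mathbf x^T .$$

The unprojected gradient need not vanish at a constrained minimum. It is at least as large, so Theorem 1(b) below applies to it too.

**Lemma 1 (One update)** *The update lowers $cf$ by*

$$\|\mathbf z\|\,\|\mathbf x-\mathbf y\|^2+(\mathbf x-\mathbf y)^T\mathbf M(\mathbf x-\mathbf y).\tag{3}$$

*Before the update, $\|\mathbf g_i\|\le\frac2c\|\mathbf z\|\|\mathbf x-\mathbf y\|$. After it, $\|\mathbf g_i\|\le\frac2c\|\mathbf M(\mathbf x-\mathbf y)\|$.*

**Proof:** Both rows have unit length, so the decrease is

$$\mathbf x^T\mathbf M\mathbf x-\mathbf y^T\mathbf M\mathbf y+2(\mathbf x-\mathbf y)^T\mathbf a=(\mathbf x-\mathbf y)^T\mathbf M(\mathbf x-\mathbf y)+2(\mathbf x-\mathbf y)^T\mathbf z .$$

Substituting $\mathbf z=\|\mathbf z\|\mathbf x$ gives (3). Before the update, $-\frac c2\mathbf g_i=\mathbf P_{\mathbf y}\mathbf z=\|\mathbf z\|\mathbf P_{\mathbf y}(\mathbf x-\mathbf y)$. After it, $-\frac c2\mathbf g_i=\mathbf P_{\mathbf x}(\mathbf M\mathbf x+\mathbf a)=\mathbf P_{\mathbf x}\mathbf M(\mathbf x-\mathbf y)$. □

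Thus a long step gains almost nothing if $\mathbf z$ is small and the step lies close to the top eigenspace of $\mathbf B$. Both constructions below keep this situation going indefinitely.

## 4 The Algorithm and Convergence Analysis

A *sweep* updates rows $1,\dots,n$ in this order. We write $\mathbf X^{(k)}$ for the configuration after $k$ sweeps, and $f_k$ for its objective value. Modified PCA forms the matrix $\mathbf Q_d\boldsymbol\Lambda_d^{1/2}$ from the $d$ leading eigenvectors and eigenvalues of $\mathbf R$, and normalizes its rows.

> **Algorithm 1** (Pietersz & Groenen 2004). Given $\mathbf R$, $\mathbf W=(w_{ij})$, $d$ and positive tolerances $\varepsilon,\varepsilon_f$, take $\mathbf X^{(0)}$ from modified PCA, unless another starting point is supplied. Perform sweeps until both $\|\nabla f(\mathbf X^{(k)})\|<\varepsilon$ and $f_{k-1}/f_k-1<\varepsilon_f$.

Statements about $k\to\infty$ refer to the sweeps continued without the stopping test. The sweeps commute with orthogonal transformations of $\mathbb R^d$.

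### 4.1 Global Convergence

**Theorem 1 (Global convergence holds exactly for $n\le3$)**

*(a) If $n\le3$, then $\nabla f(\mathbf X^{(k)})\to\mathbf 0$ for all $\mathbf R$, $\mathbf W$, $d$ and $\mathbf X^{(0)}$.*

*(b) For each $n\ge4$ there is an $r_n\in(0,1)$ with the following property. Let $2\le d\le n$, let all weights equal one, and let $r_{ij}=r\in[r_n,1)$ for all $i\ne j$. Then there is a starting point of rank two for which $\mathbf X^{(k)}\mathbf X^{(k)T}$ converges and*

$$\inf_k\|\nabla f(\mathbf X^{(k)})\|>0 .$$

*In particular, no accumulation point is stationary, and for small $\varepsilon$ the algorithm never stops. One may take $r_4=0.784$.*

**Proof:** (a) The decreases (3) tend to zero, while $\mathbf z$ and the positive semidefinite matrix $\mathbf M$ stay bounded. By Lemma 1, $\mathbf g_1$ and $\mathbf g_n$, evaluated at $\mathbf X^{(k)}$, tend to zero. This settles $n=2$. The formula for $\mathbf g_i$ gives

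$$\sum_i(\mathbf x_i\mathbf g_i^T-\mathbf g_i\mathbf x_i^T)=\mathbf 0,$$

and the $i$th term has norm $\sqrt2\|\mathbf g_i\|$. For $n=3$ it follows that $\|\mathbf g_2\|\le\|\mathbf g_1\|+\|\mathbf g_3\|\to0$.

(b) We place all rows in a plane, identified with $\mathbb C$, and write $\mathrm i$ for the imaginary unit. The matrix $\mathbf B$ vanishes on the orthogonal complement. On the plane it acts as $y\mapsto\frac12((n-1)y+N\bar y)$, where $N$ is the sum of the squares of the other rows. Hence $\lambda=\frac12(n-1+|N|)$. If the row to be updated has angle $\theta_0$ and the others have angles $\theta_1,\dots,\theta_{n-1}$, then $\mathbf z$ equals

$$Z(\theta_0,\dots,\theta_{n-1})=\tfrac12\big(|N|e^{\mathrm i\theta_0}-Ne^{-\mathrm i\theta_0}\big)+r\sum_{j=1}^{n-1}e^{\mathrm i\theta_j},\qquad N=\sum_{j=1}^{n-1}e^{2\mathrm i\theta_j}.$$

A sequence $(\theta_t)_{t\ge0}$ therefore describes a run if, for every $t$,

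$$Z(\theta_t,\dots,\theta_{t+n-1})\ \text{ is a positive multiple of }\ e^{\mathrm i\theta_{t+n}}.\tag{4}$$

The rows of $\mathbf X^{(k)}$ then have angles $\theta_{kn},\dots,\theta_{kn+n-1}$. Adding a constant to all angles rotates $Z$ by that constant.

*Step 1: a rotating configuration with $Z=0$.* For small $\beta>0$, put

$$\omega=\frac{2(\pi-\beta)}n,\qquad \nu=\frac{\sin(\omega+2\beta)}{\sin\omega}>0,\qquad r=\frac{\cos\beta\,\cos(\beta+\omega/2)}{\cos(\omega/2)}.\tag{5}$$

Here $r<1$, and $r\to1$ as $\beta\to0$. So (5) covers all $r<1$ that are close enough to one.

Let $\varphi_t=(t-n/2)\omega$, so that $\varphi_n=-\varphi_0=\pi-\beta$. At $(\varphi_0,\dots,\varphi_{n-1})$, summing the geometric series gives $N=-\nu$ and

$$Z=-\nu\cos\beta+r\,\frac{\sin(\beta+\omega/2)}{\sin(\omega/2)}=0 .$$

Since $N\ne0$, the function $Z$ is smooth near this point. Its partial derivatives there are $Z_0=\nu\sin\beta$ and

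$$Z_j=e^{\mathrm i\varphi_0}\sin2\varphi_j-\mathrm i\,e^{\mathrm i(2\varphi_j-\varphi_0)}+\mathrm i\,re^{\mathrm i\varphi_j},\qquad 1\le j\le n-1 .$$

Put $p_j=\operatorname{Im}(e^{-\mathrm i\varphi_n}Z_j)$ and $q_j=\operatorname{Im}Z_j$. Then $p_0=-\nu\sin^2\beta$ and $q_0=0$, and for $j\ge1$,

$$\begin{aligned}p_j&=\sin2\beta\,\sin2\varphi_j-\cos2\varphi_j+r\cos((n-j)\omega),\\ q_j&=-\sin\beta\,\sin2\varphi_j-\cos(2\varphi_j-\varphi_0)+r\cos\varphi_j .\end{aligned}\tag{6}$$

Define $P(\xi)=\sum_{j<n}p_j\xi^j$, $Q(\xi)=\sum_{j<n}q_j\xi^j$ and $\chi(\psi)=(r-\cos\psi)\sin\psi$. We need three conditions.

- (C1) $P$ has a root $\mu\in(0,1)$, and no complex root of modulus at most $\mu^2$.
- (C2) $Q(\mu)\ne0$.
- (C3) $\chi(\omega)+\chi((n-1)\omega)\ne0$.

*Step 2: the conditions hold for small $\beta$.* Let $\gamma=\cos(2\pi/n)-\cos(4\pi/n)$, which is positive because $n\ge4$. As $\beta\to0$, all coefficients in (6) converge, with $p_0\to0$, $p_1\to\gamma$ and $q_1\to-\gamma$.

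By Rouché's theorem, $P$ has exactly one root $\mu$ in a fixed small disc about zero, and $\mu\to0$. This root is real. It is positive because $P(0)<0$ and $P'>0$ near zero. This gives (C1). Next, $Q(\mu)/\mu\to-\gamma$, which gives (C2). Finally, $\chi'(\psi)=r\cos\psi-\cos2\psi$, so

$$\chi(\omega)+\chi((n-1)\omega)=\chi(\omega)-\chi(\omega+2\beta)=-2\beta(\gamma+o(1)),$$

which gives (C3). For $n=4$, the conditions are checked on the whole stated range in Section 5.

*Step 3: a run that approaches the rotating configuration.* Fix $\beta$. We use the usual contraction argument for stable manifolds. Write $\theta_t=\varphi_t+e_t$. The two numbers in (4) are collinear if

$$\operatorname{Im}\Big(e^{-\mathrm i(\varphi_n+e_{t+n})}Z(\varphi_0+e_t,\dots,\varphi_{n-1}+e_{t+n-1})\Big)=0.\tag{7}$$

The left side is $\sum_{j<n}p_je_{t+j}+T(e_t,\dots,e_{t+n})$, where $T$ is smooth and vanishes at the origin together with its first derivatives. There is no linear term in $e_{t+n}$, because $Z=0$ at the base point.

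We seek $e_t=\delta\mu^t+v_t$, with $v$ in the Banach space of real sequences with norm $\|v\|=\sup_t|v_t|\mu^{-2t}$. The shift $(Sv)_t=v_{t+1}$ has norm $\mu^2$, so $P(S)$ is invertible by (C1). Since $P(\mu)=0$, Equation (7) becomes

$$v=-P(S)^{-1}\big(T(e_t,\dots,e_{t+n})\big)_{t\ge0}.$$

On the ball $\|v\|\le|\delta|$ we have $|e_t|\le2|\delta|\mu^t$. There the right side has norm $O(\delta^2)$ and Lipschitz constant $O(|\delta|)$. For small $|\delta|$, it thus has a fixed point with $\|v\|=O(\delta^2)$.

The value of $Z$ in (7) then satisfies

$$\operatorname{Im}Z=\delta Q(\mu)\mu^t+O(\delta^2\mu^{2t}),$$

uniformly in $t$. Give $\delta$ the sign of $Q(\mu)$, and take $|\delta|$ small. Then $\operatorname{Im}Z>0$ and $\sin(\varphi_n+e_{t+n})>0$ for every $t$. The multiple in (4) is therefore positive, and $(\theta_t)$ is a run.

*Step 4: the limit is not stationary.* The fitted correlations converge to $\cos((i-j)\omega)$. In terms of angles, the gradient of row $i$ is $\frac2c\sum_{j\ne i}\chi(\theta_i-\theta_j)$.

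Consider the configuration $(\varphi_0,\dots,\varphi_{n-1})$. The first row has zero gradient, because $Z=0$. Hence $\sum_{j=1}^{n-1}\chi(j\omega)=0$. The gradient of the second row is therefore

$$\frac2c\Big(\chi(\omega)-\sum_{j=1}^{n-2}\chi(j\omega)\Big)=\frac2c\big(\chi(\omega)+\chi((n-1)\omega)\big),$$

which is nonzero by (C3). Up to rotation, every $\mathbf X^{(k)}$ is within $O(|\delta|)$ of this configuration. For small $|\delta|$, the gradient thus stays away from zero. □

### 4.2 Termination

Theorem 1 leaves open whether the standard starting point avoids the failure, and whether the runs that do stop admit an iteration bound. With weights, the answer to both questions is no.

**Theorem 2 (Termination is undecidable)** *Let $d\ge2$, and let $\mathcal S$ be a recursively enumerable set of nonnegative integers. There exist*

- *an order $n$ and a number $\varepsilon_0>0$,*
- *a weight matrix $\mathbf W$ whose off-diagonal entries equal one, except for zeros on disjoint pairs of indices, and*
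- *a computable sequence $\mathbf R_0,\mathbf R_1,\dots$ of positive definite rational correlation matrices of order $n$,*

*with the following property. For all $0<\varepsilon\le\varepsilon_0$ and $\varepsilon_f>0$, Algorithm 1, started from modified PCA, stops on $\mathbf R_s$ if and only if $s\in\mathcal S$. For $s\notin\mathcal S$, every iterate has $\|\nabla f\|\ge\varepsilon_0$.*

*If $\mathcal S$ is undecidable, then no computable function of $\mathbf R_s$ bounds the number of sweeps on the inputs for which the algorithm stops.*

We first pass to a simpler iteration. Let $\mathbf J$ be a rational symmetric $m\times m$ matrix with zero diagonal, and let $\mathbf e\in\mathbb Q^m$. We call the indices *nodes*. A *state* $x$ assigns a complex number of modulus one to each node. Put

$$F_j(x)=e_j+\sum_lJ_{jl}x_l,\qquad \rho(x)^2=\sum_j\big(\operatorname{Im}(\bar x_jF_j(x))\big)^2 .$$

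A *planar sweep* replaces $x_j$ by $F_j/|F_j|$ for $j=1,\dots,m$ in turn, leaving $x_j$ unchanged if $F_j=0$. Suppose that an involution $j\mapsto j^*$ preserves $\mathbf J$ and $\mathbf e$. We call a state *mirrored* if $x_{j^*}=\bar x_j$ for all $j$.

**Lemma 2 (Embedding)** *Given $\mathbf J$, $\mathbf e$, the involution and $d\ge2$, there are a weight matrix $\mathbf W$ as in Theorem 2, of order $n=2m+2d+2$, and a constant $\Gamma>0$ with the following property. From any mirrored state $x^0$ with rational coordinates one can compute a positive definite rational correlation matrix $\mathbf R$. If the states $x^k$ after $k$ planar sweeps are all mirrored, then the sweeps on $\mathbf R$, started from modified PCA, satisfy*

$$\|\nabla f(\mathbf X^{(k)})\|=\Gamma\rho(x^k),\qquad f_k\ge\frac1{8c}.$$

The proof is in Appendix A.

**Proof of Theorem 2:** A counter machine has finitely many nonnegative integer counters and finitely many instructions. An instruction either halts, or adds one to a counter and jumps, or tests a counter. A test jumps to one instruction if the counter is zero; otherwise it subtracts one and jumps to another. There is such a machine that, started with $s$ in its first counter and zero in the others, halts exactly when $s\in\mathcal S$ (Minsky 1967).

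We store a counter value $N$ as the ratio $2^{-N}$ of two small angles. The control is carried by nodes that switch between $1$ and $-1$.

*Step 1: the program.* We rewrite the machine in terms of *gates*. Each gate $g$ acts on one counter $\ell(g)$ and has one of four types.

| type | condition on the counter | effect | $\beta_g$ | $T_g$ |
|---|---|---|---|---|
| U | none | $+1$ | $1$ | $1$ |
| D | none | $-1$ | $-1/2$ | $3$ |
| Z | $\le0$ | $-1$ | $-1/2$ | $25/4$ |
| P | $\ge1$ | $+1$ | $1$ | $11/2$ |

An addition becomes one U gate. A test becomes the two chains Z→U and P→D→D. The successors of the last gate of a chain are the first gates of the next instruction; there are none if that instruction halts. We add two U gates without predecessors. One is a start gate, which leads to the first instruction. The other is an idle gate $\circ$ without successors.

Declare only the start gate active at time $-2$, and no gate active at time $-1$. For $k\ge0$, a gate is active if one of its predecessors was active at time $k-2$ and its condition holds for the counter values $N^k$. Its effect produces $N^{k+1}$, and $N^0=(s,0,\dots,0)$.

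Let $\sigma_g^k\in\{0,1\}$ indicate activity. Exactly one gate is active at each even time until the machine halts, and none at other times. Counter values never fall below $-1$.

Let $I_g^k\in\{0,1\}$ indicate that a predecessor of $g$ was active at time $k-2$. Inspection of the table shows that

$$T_g-6I_g^k+\beta_g\,4^{-N^k_{\ell(g)}}\quad\begin{cases}\le-1/8&\text{if }\sigma_g^k=1,\\ \ge1/8&\text{if }\sigma_g^k=0.\end{cases}\tag{8}$$

*Step 2: the nodes.* Let $0<h\le\frac12$ be a small rational number. The *analogue nodes* are, in order: two nodes $p,q$; a node $b_g$ for each gate; a node $a_g$ for each gate; a node $\tilde y_\ell$ for each counter; and a node $y_\ell$ for each counter. Their nonzero mutual couplings are

$$J_{pq}=J_{\tilde y_\ell y_\ell}=h^3,\qquad J_{pa_g}=h^5,\qquad J_{qa_g}=-h^8,\qquad J_{a_gb_g}=h^4 .$$

Each gate $g$ has *loads* $L_{gj}$ on the analogue nodes $j$. If $g$ has $m_g$ predecessors, its nonzero loads are

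$$L_{ga_g}=-\tfrac12,\qquad L_{gy_{\ell(g)}}=\beta_g,\qquad L_{gb_\circ}=h^2(T_g+2m_g),\qquad L_{gb_{g'}}=-2h^2,$$

where $g'$ runs over the predecessors of $g$.

The complete list of nodes, in the order of updating, is:

1. a node $g^-$ for each gate;
2. two probes $o,o^*$;
3. the analogue nodes $j$, followed by copies $j^*$ with the same order and the same mutual couplings;
4. a node $g^+$ for each gate.

The involution fixes the nodes $g^\pm$. The remaining nonzero couplings and constants are as follows, with $j,l$ ranging over the analogue nodes:

$$J_{g^\pm j}=J_{g^\pm j^*}=\tfrac14L_{gj},\qquad J_{og^\pm}=J_{o^*g^\pm}=\pm1,\qquad J_{oo^*}=-1,$$

$$e_{g^\pm}=-\tfrac12\sum_jL_{gj},\qquad e_j=e_{j^*}=1-\sum_lJ_{jl}+\tfrac12\sum_gL_{gj}.$$

Call a state *regular* if it is mirrored, $x_o=\mathrm i$, all $x_{g^\pm}$ lie in $\{1,-1\}$, and each analogue node has the form $x_j=\sqrt{1-u_j^2}+\mathrm iu_j$. In a regular state,

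$$F_{g^\pm}=-\tfrac12\sum_jL_{gj}\Big(1-\sqrt{1-u_j^2}\Big),\qquad F_o=\overline{F_{o^*}}=\mathrm i+\sum_g(x_{g^+}-x_{g^-}).\tag{9}$$

Suppose that $x_{g^+}=x_{g^-}=2\sigma_g-1$ for all $g$. Then an analogue node has

$$F_j=K_j-\sum_lJ_{jl}\Big(1-\sqrt{1-u_l^2}\Big)+\mathrm i\sum_lJ_{jl}u_l,\qquad K_j=1+\sum_gL_{gj}\sigma_g .\tag{10}$$

If at most one gate is active, then $K_j\ge\frac12$. The copies $j^*$ undergo the conjugate updates.

*Step 3: the invariant.* Put $\tau_k=\tau_0h^{6k}$. At time $k$, we use the name of an analogue node also for its scaled value, defined by

$$u_p=h^{-3}\tau_kp,\quad u_q=\tau_kq,\quad u_{b_g}=\tau_kb_g,\quad u_{a_g}=h^2\tau_ka_g,\quad u_{\tilde y_\ell}=h^{-2}\tau_k\tilde y_\ell,\quad u_{y_\ell}=h\tau_ky_\ell .$$

We choose a small $\alpha>0$, then $h$, and then $\tau_0$, all rational. The constants in $O(\alpha)$ and $O(h^2)$ depend only on the machine. Those in $O(\tau_k)$ and $O(\tau_k^2)$ may also depend on $h$. None depends on $s$ or $k$. Let $\alpha_k=(2-2^{-k})\alpha/8$.

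We claim that $x^k$ is regular, with $x_{g^+}=2\sigma_g^k-1$ and $x_{g^-}=2\sigma_g^{k-1}-1$, and that

$$\begin{gathered}|q-1|\le\alpha_k,\qquad |2^{N_\ell^k}y_\ell-1|\le\alpha_k,\qquad |p|,|\tilde y_\ell|\le3,\\ |a_g-1-\sigma_g^{k-1}|\le\alpha,\qquad |b_g-1-\sigma_g^{k-2}|\le2\alpha .\end{gathered}\tag{11}$$

For $k=0$, take the scaled values $p=q=a_g=\tilde y_\ell=1$, $b_g=1+\sigma_g^{-2}$ and $y_\ell=2^{-N_\ell^0}$. Let $\hat u_j$ be the corresponding unscaled values, and set

$$x_j^0=\frac{1+\mathrm i\hat u_j/2}{1-\mathrm i\hat u_j/2}.$$

This point has rational coordinates, and $u_j=\hat u_j(1+O(\tau_0^2))$, so (11) holds. Give the other nodes their claimed values. The state $x^0$ is computable from $s$.

Next, (11) at time $k$ determines the sign of $F_{g^\pm}$. Indeed, (9) gives

$$-\frac{4F_{g^\pm}}{h^2\tau_k^2}=T_gb_\circ^2+2\sum_{g'}(b_\circ^2-b_{g'}^2)+\beta_gy_{\ell(g)}^2-\tfrac12h^2a_g^2+O(\tau_k^2),$$

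with $g'$ again running over the predecessors. The right side differs from the expression in (8) by $O(\alpha)+O(h^2)+O(\tau_k^2)$. So $F_{g^\pm}$ is real and nonzero, with the sign of $2\sigma_g^k-1$.

Now assume the claim at time $k$, and perform a sweep. Each $g^-$ takes the value of $g^+$. By (9), the probes then stay where they are. By (10), each analogue node receives the value $K_j^{-1}\sum_lJ_{jl}u_l$, up to a factor $1+O(\tau_k^2)$.

Write $\doteq$ for equality up to such a factor, and use primes for the scaled values at time $k+1$. Then

$$\begin{aligned}p'&\doteq q+h^4\textstyle\sum_ga_g,& q'&\doteq p'-h^4\textstyle\sum_ga_g,\\ b_g'&\doteq a_g/(1+O(h^2)),& a_g'&\doteq(1+\sigma_g^k)(p'-h^6q'+h^2b_g'),\\ \tilde y_\ell'&\doteq y_\ell,& y_\ell'&\doteq2^{N_\ell^k-N_\ell^{k+1}}\tilde y_\ell' .\end{aligned}$$

The terms in $a_g$ cancel in $q'$. This is the purpose of the negative coupling $J_{qa_g}$: without it, errors of fixed size would accumulate in $q$.

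Thus $q$ and $2^{N_\ell}y_\ell$ change by $O(\tau_k^2)$. For small $\tau_0$, this is less than $\alpha_{k+1}-\alpha_k=2^{-k-4}\alpha$ for all $k$. The error in $a_g'$ is at most $2\alpha_k+O(h^2)+O(\tau_k^2)\le\alpha$. The error in $b_g'$ is at most $\alpha+O(h^2)+O(\tau_k^2)\le2\alpha$. The bounds on $p'$ and $\tilde y'_\ell$ are immediate.

So (11) holds at time $k+1$. By the sign computation, each $g^+$ then takes the value $2\sigma_g^{k+1}-1$. This proves the claim.

*Step 4: the stopping test.* In $\rho(x^k)$, the nodes $g^\pm$ contribute zero, and the analogue nodes and their copies contribute $O(\tau_k)$. By (9), each probe contributes a term of absolute value $2\,|\sum_g(\sigma_g^k-\sigma_g^{k-1})|$. Hence $\rho(x^k)\ge2\sqrt2$ while the machine runs, and $\rho(x^k)\to0$ if it halts.

Let $\mathbf R_s$ be the matrix of Lemma 2, and put $\varepsilon_0=2\sqrt2\,\Gamma$. The gradient test fails as long as the machine runs. If the machine halts, the gradient tends to zero. Moreover, $f_k$ decreases to a positive limit, so both tests are eventually passed.

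Finally, Algorithm 1 performs at least as many sweeps as the machine performs additions and tests. A computable bound on the former would decide $\mathcal S$. □

### 4.3 Conditions That Restore Convergence

The next proposition shows that both failures disappear once $\|\mathbf z\|+\eta$ is bounded away from zero. Put $\bar w=\max_i\sum_{j\ne i}w_{ij}$ and

$$\zeta=\tfrac12\max\Big\{0,\ \min_i\sum_{j\ne i}w_{ij}\Big(r_{ij}^2+\frac1d\Big)-cf_0\Big\}.$$

**Proposition 1 (Sufficient conditions)** *Let $\mathbf R$ be a correlation matrix, and use (2) with $\eta\ge0$. If $\eta+\zeta>0$, then*

$$\sum_{k\ge0}\|\nabla f(\mathbf X^{(k)})\|^2\le\frac{4(5\bar w+\eta)^2f_0}{c(\eta+\zeta)} .$$

*In particular, for $\eta=\bar w$, at most $36/\varepsilon^2$ iterates fail the gradient test.*

**Proof:** At an update of row $i$, we have $\mathbf y^T\mathbf z=\lambda+\eta-\mathbf y^T\mathbf B\mathbf y+\mathbf y^T\mathbf a$. Also, $\lambda\ge\mathbf y^T\mathbf B\mathbf y$ and $\lambda\ge\operatorname{tr}\mathbf B/d$. Therefore

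$$cf_0\ge\sum_{j\ne i}w_{ij}(r_{ij}-\mathbf y^T\mathbf x_j)^2\ge\sum_{j\ne i}w_{ij}\Big(r_{ij}^2+\frac1d\Big)-2\mathbf y^T\mathbf z .$$

It follows that $\|\mathbf z\|\ge\zeta$. By (3), a sweep whose rows move by distances $\Delta_i$ lowers $cf$ by at least $(\eta+\zeta)\|\Delta\|^2$.

Moving row $j$ changes $\mathbf g_i$ by at most $\frac6cw_{ij}\Delta_j$, and $\|\mathbf z\|\le2\bar w+\eta$. By Lemma 1, at the start of the sweep,

$$\|\mathbf g_i\|\le\frac2c\Big((2\bar w+\eta)\Delta_i+3\sum_{j<i}w_{ij}\Delta_j\Big).$$

Hence $\|\nabla f\|\le\frac2c(5\bar w+\eta)\|\Delta\|$. Squaring and summing over the sweeps gives the bound. For the last statement, use $c\ge4\bar w$ and $f_0\le1$. □

## 5 The Example of Order Four

In this section, we verify (C1)–(C3) for $n=4$ and $0.784\le r<1$, which completes the proof of Theorem 1.

Write $u=\cos\omega$, $C=\cos2\omega$ and $S=\sin2\omega$. Then (5) becomes

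$$\beta=\pi-2\omega,\qquad \nu=1-4u^2,\qquad r=(1-2u)(1-2u^2).$$

The stated range corresponds to $0<u\le0.1$. On it, $C\le-0.98$ and $0<S^2\le0.04$.

A common rotation preserves $Z=0$, so $P(1)=Q(1)=0$. From (6) we then find

$$P(\xi)=(\xi-1)\big(A\xi^2+(A+rC-1)\xi+\nu S^2\big),\qquad Q(\xi)=(ru-C^2)\,\xi(\xi-1)^2,$$

where $A=ru-C(1+2S^2)\in(0,1.18]$. The quadratic factor of $P$ is positive at $\xi=0$. At $\xi=\frac14$ it equals

$$\frac{5A}{16}+\frac{rC-1}4+\nu S^2\le0.369-0.442+0.04<0 .$$

Its two roots are therefore positive, and the smaller root $\mu$ is less than $\frac14$. This gives (C1). Condition (C2) holds because $ru<C^2$. Condition (C3) holds because $\chi(\omega)+\chi(3\omega)=-\chi(2\omega)=-(r-C)S\ne0$.

For example, let $r=0.784$, so that $u=0.1$ and $\mu\approx0.069$. In the limit, every row turns through about $23$ degrees in each sweep. The fitted matrices converge to

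$$\begin{pmatrix}1&0.1&-0.98&-0.296\\0.1&1&0.1&-0.98\\-0.98&0.1&1&0.1\\-0.296&-0.98&0.1&1\end{pmatrix},$$

and the norm of the gradient tends to $\sqrt2\,(r-C)S/12\approx0.041$.

The fit is poor, as Proposition 1 says it must be. For comparison, the example in Table 2 of Pietersz & Groenen has $n=10$, $c=180$ and all $r_{ij}>0.76$. There, $\zeta>0$ as soon as $f<0.028$, while the reported values are below $0.0006$. The proposition thus covers those runs.

## 6 Conclusions

We have shown that the global convergence theorem for row-wise majorization holds for $n\le3$ and fails for every larger order. With equal weights, it fails on constant correlation matrices, from special starting points. With zero–one weights and the modified PCA start, termination is undecidable in exact arithmetic, so no computable iteration bound exists even for the runs that stop. Replacing $\lambda$ by $\lambda+\bar w$ leaves at most $36/\varepsilon^2$ iterates that fail the gradient test.

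We have not determined whether the failure can occur with equal weights and the modified PCA start together, or from a set of starting points of positive measure.

## References

Boche, H., Pohl, V. & Poor, H. V. (2025), Iterative optimization of multidimensional functions on Turing machines under performance guarantees, arXiv:2501.13038.

Bolte, J. & Pauwels, E. (2020), Curiosities and counterexamples in smooth convex optimization, arXiv:2001.07999.

Koiran, P., Cosnard, M. & Garzon, M. (1994), 'Computability with low-dimensional dynamical systems', *Theoretical Computer Science* **132**, 113–128.

Li, Y., Balzano, L., Needell, D. & Lyu, H. (2023), Convergence and complexity of block majorization-minimization for constrained block-Riemannian optimization, arXiv:2312.10330.

Minsky, M. L. (1967), *Computation: Finite and Infinite Machines*, Prentice-Hall, Englewood Cliffs, NJ.

Orponen, P. (1996), 'The computational power of discrete Hopfield nets with hidden units', *Neural Computation* **8**(2), 403–415.

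Pietersz, R. & Groenen, P. J. F. (2004), 'Rank reduction of correlation matrices by majorization', *Quantitative Finance* **4**(6), 649–662. Numbering refers to the version of 8 September 2004.

Powell, M. J. D. (1973), 'On search directions for minimization algorithms', *Mathematical Programming* **4**, 193–201.

Razaviyayn, M., Hong, M. & Luo, Z.-Q. (2013), 'A unified convergence analysis of block successive minimization methods for nonsmooth optimization', *SIAM Journal on Optimization* **23**(2), 1126–1153.

Wang, P.-W., Chang, W.-C. & Kolter, J. Z. (2017), The Mixing method: low-rank coordinate descent for semidefinite programming with diagonal constraints, arXiv:1706.00476.

Welper, G. (2020), Universality of gradient descent neural network training, arXiv:2007.13664.

## A Proof of Lemma 2

We first absorb the constants $\mathbf e$ and the starting state into a Hermitian matrix. We then represent each node by two perpendicular rows.

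*The Hermitian matrix.* Let $\kappa$ be a large integer, and put $\boldsymbol\xi=x^0-\mathbf e-\mathbf Jx^0/\kappa$. Define

$$\mathbf H=\begin{pmatrix}\mathbf J&\boldsymbol\xi&\mathbf e-\boldsymbol\xi&\mathbf 0\\ \boldsymbol\xi^H&0&t_0&t_1\\ (\mathbf e-\boldsymbol\xi)^H&t_0&0&t_2\\ \mathbf 0^T&t_1&t_2&0\end{pmatrix},\qquad \mathbf v=\begin{pmatrix}x^0/\kappa\\2\\1\\2\end{pmatrix},$$

where $^H$ denotes the conjugate transpose. The first $m$ equations of $\mathbf H\mathbf v=\kappa\mathbf v$ hold by the choice of $\boldsymbol\xi$. The last three are

$$t_0+2t_1=2\kappa-\boldsymbol\xi^Hx^0/\kappa,\qquad 2t_0+2t_2=\kappa-(\mathbf e-\boldsymbol\xi)^Hx^0/\kappa,\qquad 2t_1+t_2=2\kappa .$$

Since $\xi_{j^*}=\bar\xi_j$, both $\boldsymbol\xi^Hx$ and $\mathbf e^Tx$ are real for every mirrored $x$. So this nonsingular system has a real rational solution, and

$$(t_0,t_1,t_2)=\kappa\,(\tfrac14,\tfrac78,\tfrac14)+O(1/\kappa).$$

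As $\kappa\to\infty$, the eigenvalues of $\mathbf H/\kappa$ tend to $1,0,\dots,0,-\frac18,-\frac78$, uniformly in $x^0$. We can therefore fix $\kappa$, independently of $x^0$, so that $\kappa$ is a simple largest eigenvalue of $\mathbf H$ and $\|\mathbf H\|_2=\kappa$.

Extend each state by giving the three new nodes the value one. Then $(\mathbf Hx)_j=F_j(x)$ for $j\le m$. If $x$ is mirrored, $(\mathbf Hx)_j$ is real for the three new nodes, and it is positive provided $\kappa$ was taken large enough. So normalizing $(\mathbf Hx)_j$ for $j=1,\dots,m+3$ in turn performs a planar sweep and leaves the new nodes at one.

*The correlation matrix.* Give node $j$ two consecutive rows $(j,0)$ and $(j,1)$. Their mutual weight and correlation are zero. With $\delta=1/(4\kappa)$, put

$$r_{(j,a),(l,b)}=\delta\operatorname{Re}(\mathrm i^{a-b}H_{jl}),\qquad j\ne l .$$

Append $d-2$ pairs of extra rows. The two rows of such a pair have correlation $\frac12$ with each other and zero with all other rows. All weights not yet specified equal one. We will use the identity

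$$\sum_{b=0}^1\operatorname{Re}(w\,\mathrm i^{-b})\,\mathrm i^b=w,\qquad w\in\mathbb C.\tag{12}$$

By (12), the isometry $\mathbf u\mapsto(\operatorname{Re}(\mathrm i^au_j))_{(j,a)}$ carries $\mathbf I+\delta\mathbf H$ to the main block of $\mathbf R$. That block thus has its spectrum in $[\frac34,\frac54]$. Its largest eigenvalue $\frac54$ has multiplicity two, with orthogonal eigenvectors $\operatorname{Re}(\mathrm i^av_j)$ and $\operatorname{Im}(\mathrm i^av_j)$ of equal length. Each extra pair contributes the eigenvalues $\frac32$ and $\frac12$.

Hence $\mathbf R$ is positive definite, and its $d$th eigenvalue exceeds its $(d+1)$th. Modified PCA is therefore unique up to an orthogonal transformation. Identify $\mathbb R^d$ with $\mathbb C\oplus\mathbb R^{d-2}$. Then modified PCA places row $(j,a)$ at $\mathrm i^ax_j^0$, and both rows of the $l$th extra pair at the $l$th coordinate vector of $\mathbb R^{d-2}$.

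*The sweeps.* Suppose that the rows of every node $l\ne j$ are $x_l$ and $\mathrm ix_l$. For either row of node $j$, we then have

$$\mathbf B=(m+2)\mathbf I_2\oplus2\mathbf I_{d-2}.$$

The term $\mathbf M\mathbf y$ in (2) vanishes, and (12) gives $\mathbf z=\delta\,\mathrm i^a(\mathbf Hx)_j$. The two row updates together thus perform the update of node $j$. For an extra row, $\mathbf z=(m+\frac52)\mathbf y$, so that row stays fixed and has zero gradient.

At the end of a sweep, row $(j,a)$ has a gradient of length $\frac{2\delta}c|\operatorname{Im}(\bar x_j(\mathbf Hx)_j)|$. This vanishes for the three new nodes. Hence $\|\nabla f(\mathbf X^{(k)})\|=\Gamma\rho(x^k)$, with $\Gamma=2\sqrt2\,\delta/c$.

Finally, the pairs of zero weight are fitted exactly, so $cf_k=\frac12\|\mathbf R-\mathbf X^{(k)}\mathbf X^{(k)T}\|_F^2$. The fitted matrix is singular, and all eigenvalues of $\mathbf R$ are at least $\frac12$. Therefore $cf_k\ge\frac18$. □
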